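# Propagating Uncertainty Over Long Horizons with Few Snapshots in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse conditional mean embedding (CME) stores a dynamical system as $m$ weighted snapshot pairs and is iterated to propagate uncertainty. We ask how $m$ must grow with the horizon $t$. For stationary systems and kernels of effective dimension $d$, the best achievable error is, in the worst case, of order
$$\sqrt{d/m}+\min\{1,\ \iota,\ \sqrt{dt/m}\},$$
where $\iota$ measures the irreversibility of the dynamics. This holds for $m$ between $d$ and $d^2$, up to a logarithm at the upper end. Thus one dictionary serves a reversible system for all time, while an irreversibility comparable to the target accuracy can force the dictionary to grow linearly with the horizon. The upper bounds use a deterministic selection rule and need no spectral gap. The lower bounds hold for every selection rule and all real weights.

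*Keywords:* uncertainty propagation, RKHS, sparse approximation, forecast horizon, reversibility

## 1. Introduction

To follow an uncertain initial condition through unknown dynamics, one can embed its distribution in a reproducing kernel Hilbert space (RKHS) and repeatedly apply the CME operator of Song et al. [1]. The empirical operator grows with the dataset. Hou et al. [2] therefore keep a subset of the snapshot pairs, reweight it, and iterate the resulting sparse operator. Their error bound multiplies the sparsification error by a factor of order $tB_\kappa^t\varepsilon^{-(t+1)}$, where $B_\kappa$ bounds the kernel and $\varepsilon$ is a small regularization parameter. This raises a design question: *does a longer forecast need a larger dictionary, and how much larger?*

Guarantees for compressed kernel models, such as those of Hou et al. [3, 4] and Meanti et al. [5], concern a single step. For unpruned models, Inzerilli et al. [6] obtain time-uniform bounds with constants that depend on the relaxation time of the system, and Conradie et al. [7] bound forecasts through invariance residuals. Neither relates the horizon to the number of retained pairs.

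We contribute three results. (1) For stationary data, or data sampled suitably along trajectories, a dictionary can be chosen whose error grows like $\sqrt t$. (2) For reversible systems, the same dictionary used in both time directions is accurate for all time. (3) Both rates, and the transition between them, are optimal over all dictionaries and weights.

The nearest earlier results are in graph sparsification. Ahmadinejad et al. [8, 9] introduced approximations that preserve every power of a random walk matrix. Every stationary chain on $d$ states, reversible or not, has such a sparsifier with a nearly linear number of edges [9]; see Lau et al. [10] and Anand [11] for improvements. This suggests that the horizon should never matter. We show that this conclusion extends to general kernels for reversible systems and fails for irreversible ones.

Section 2 fixes the setting. Section 3 gives the algorithm and the theorems, and Section 4 works through three analytical examples. Proofs are in the appendices.

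## 2. Preliminaries

### 2.1. The Regularized CME Operator

Let $\kappa$ be a continuous positive semi-definite kernel on $\mathbb X\subseteq\mathbb R^n$ with $\kappa(x,x)\le B_\kappa$, RKHS $\mathcal H$ and feature map $\phi$. Let $X\sim\mathbb P_X$, and let $X^+\sim\mathbb P_{X^+}$ be its successor under a Markov transition, possibly deterministic. The system is *stationary* if $\mathbb P_{X^+}=\mathbb P_X$. Put
$$C=\mathbb E[\phi(X)\otimes\phi(X)],\quad C^+=\mathbb E[\phi(X^+)\otimes\phi(X^+)],\quad T=\mathbb E[\phi(X^+)\otimes\phi(X)].$$
A subscript $\varepsilon$ on a covariance operator adds $\varepsilon\,\mathrm{Id}$, where $\varepsilon>0$. As in [2], the target is $\mu_t=\mathcal U^t\mu_0$, where $\mathcal U=TC_\varepsilon^{-1}$ and $\mu_0$ embeds the initial distribution. The effective dimension is
$$d=\max\big\{1,\ \operatorname{tr}(CC_\varepsilon^{-1})+\operatorname{tr}(C^+(C^+_\varepsilon)^{-1})\big\}.$$

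We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|W\|_*=\|C_\varepsilon^{-1/2}WC_\varepsilon^{1/2}\|$. The error of an estimator over horizon $t\ge1$, and the growth of the target, are
$$\mathcal E_t(\widehat{\mathcal U})=\max_{0\le s\le t}\|\widehat{\mathcal U}^s-\mathcal U^s\|_*,\qquad \Gamma_t=\max_{0\le s\le t}\|\mathcal U^s\|_*.$$

These control the error studied in [2]. Let $\mathcal Jf$ be the function $C_\varepsilon^{-1/2}f$, viewed in $L^2(\mathbb P_X)$. Then $\|\mathcal J\|^2\le B_\kappa/(B_\kappa+\varepsilon)<1$. If the initial distribution has density $q\in L^2(\mathbb P_X)$, then $C_\varepsilon^{-1/2}\mu_0=\mathcal J^*q$. For any estimate $\widehat\mu_0$, the triangle inequality gives
$$\|\widehat{\mathcal U}^t\widehat\mu_0-\mu_t\|_{\mathcal H}\le\sqrt{B_\kappa+\varepsilon}\,\Big(\mathcal E_t\|q\|_{L^2}+\frac{\Gamma_t+\mathcal E_t}{\sqrt\varepsilon}\|\widehat\mu_0-\mu_0\|_{\mathcal H}\Big).\tag{1}$$

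### 2.2. Sparse Estimators

The dataset consists of $M$ independent copies $(x_i,x_i^+)$ of $(X,X^+)$. Choose $m$ of these pairs, allowing repetition and allowing the two states of a pair to be exchanged. Call the results $(u_i,u_i^+)$. An *$m$-sparse estimator* is
$$\widehat{\mathcal U}=\Big(\sum_{i=1}^m\alpha_i\,\phi(u_i^+)\otimes\phi(u_i)\Big)\Big(\sum_{i=1}^m\beta_i\,\phi(u_i)\otimes\phi(u_i)+\varepsilon\,\mathrm{Id}\Big)^{-1},$$
for any $\alpha,\beta\in\mathbb R^m$ such that the inverse exists. This class contains the coherence-pruned estimator of [2].

Let $G_{ij}=\kappa(u_i,u_j)$ and $G^+_{ij}=\kappa(u_i,u_j^+)$, and let $D_\alpha,D_\beta$ be the diagonal weight matrices. The inverse above exists exactly when $GD_\beta+\varepsilon I$ is invertible. For $g\in\mathcal H$, we have $\widehat{\mathcal U}^sg=\sum_iw_s(i)\phi(u_i^+)$, where
$$w_1=D_\alpha(GD_\beta+\varepsilon I)^{-1}(g(u_i))_i,\qquad w_{s+1}=D_\alpha(GD_\beta+\varepsilon I)^{-1}G^+w_s.\tag{2}$$
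Following the moment formula of [2], the *time-$s$ forecast of $f$ from $g$* is $\sum_iw_s(i)f(u_i^+)$. It is defined for any function $f$, and equals $\langle f,\widehat{\mathcal U}^sg\rangle$ when $f\in\mathcal H$.

## 3. Choosing Snapshots for a Given Horizon

### 3.1. Selecting the Dictionary

The letters $c,K$ denote positive absolute constants that may change between statements. Subscripted constants are fixed. We use the following extension, due to Cohen et al. [12, Section 4], of a theorem of Batson et al. [13].

**Fact 1.** *Let $Q$ be a real matrix with $\|Q\|\le1$ and $\|Q\|_F^2\le k$, where $k\ge1$, and let $0<\theta<1$. A deterministic polynomial-time algorithm finds a vector $p\ge0$ with at most $K_{\rm s}k/\theta^2$ nonzero entries such that $\|Q^\top\operatorname{diag}(p)Q-Q^\top Q\|\le\theta$.*

**Algorithm 1** (input: $\kappa$, $\varepsilon$, the dataset and a budget $m$).

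1. Form $L_{ij}=(\kappa(x_i,x_j)+\kappa(x_i^+,x_j^+))/M$ and $Q=(L(L+\varepsilon I)^{-1})^{1/2}$.
2. Apply Fact 1 with $k=\max\{1,\|Q\|_F^2\}$ and $\theta=\sqrt{2K_{\rm s}k/m}$. If $\theta\ge1$, take $p=0$.
3. The *forward estimator* $\widehat{\mathcal U}_{\rm f}$ uses each pair $(x_i,x_i^+)$ with $\alpha_i=\beta_i=p_i/M$.
4. The *symmetrized estimator* $\widehat{\mathcal U}_{\rm s}$ uses each pair in both orientations, with weights $p_i/(2M)$.

At most $m/2$ entries of $p$ are nonzero, so both estimators are $m$-sparse. Their weights are nonnegative, so the positive semi-definiteness assumed in [2] is automatic. Symmetrization is standard in molecular dynamics; see Wu et al. [14].

### 3.2. Accumulated Noise and Irreversibility

Let $R=C^+_\varepsilon-TC_\varepsilon^{-1}T^*$ be the regularized residual covariance. The noise accumulated over $t$ steps, relative to the spread of the data, is
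$$V_t=\max\Big\{1,\ \Big\|C_\varepsilon^{-1/2}\sum_{k=0}^{t-1}\mathcal U^kR\,\mathcal U^{*k}\,C_\varepsilon^{-1/2}\Big\|\Big\}.$$

For a stationary system, let $\mathcal Kf(x)=\mathbb E[f(X^+)\mid X=x]$ be the Koopman operator on $L^2(\mathbb P_X)$. Write $\mathcal K_{\rm s}$ and $\mathcal K_{\rm a}$ for its symmetric and antisymmetric parts, and put $\mathcal Q(f)=\|f\|^2-\|\mathcal K_{\rm s}f\|^2$. The *irreversibility* $\iota$ is the least constant such that
$$|\langle f,\mathcal K_{\rm a}g\rangle|\le\iota\sqrt{\mathcal Q(f)\mathcal Q(g)}\qquad\text{for all }f,g\in L^2(\mathbb P_X),$$
with $\iota=\infty$ if there is none. This is a discrete-time version of the sector constant (see Komorowski et al. [15]). It does not depend on the kernel, and it vanishes exactly for reversible systems.

### 3.3. Theoretical Analysis

Fix $\delta\in(0,1)$. With $\Xi=1+\sqrt{2\log(2/\delta)}$ and a sufficiently large absolute constant $K_0$, put
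$$\eta=K_0\Big(\sqrt{\frac dm}+\frac{B_\kappa\Xi}{\varepsilon\sqrt M}\Big).$$
The error bounds of the next two theorems hold on a single event of probability at least $1-\delta$.

**Theorem 1.** *For every $t$ with $\eta\sqrt{tV_t}\le1/4$,*
$$\mathcal E_t(\widehat{\mathcal U}_{\rm f})\le2\,\Gamma_t\,\eta\sqrt{tV_t}.$$
*If $\mathbb P_{X^+}\le\rho^2\,\mathbb P_X$ for some $\rho\ge1$, then $\Gamma_t\le\rho^t$ and $V_t\le\rho^{2t}$. In particular, $\Gamma_t=V_t=1$ for stationary systems.*

For stationary data, Theorem 1 and (1) replace the exponential factor of [2] by $\sqrt t$. Near reversibility, this factor disappears too.

**Theorem 2.** *If the system is stationary, $\eta\le1/8$ and $\iota\le1/16$, then*
$$\sup_{t\ge1}\mathcal E_t(\widehat{\mathcal U}_{\rm s})\le160(\eta+2\iota).$$

The lower bounds use linear systems on $\mathbb R^n$, with $n$ even:
$$X\sim\mathcal N(0,I),\qquad X^+=AX+\xi,\qquad \xi\sim\mathcal N(0,\Omega)\text{ independent of }X.\tag{3}$$
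They apply in the range
$$m\log(2Mnt)\le cn^2.\tag{4}$$

**Theorem 3.** *Assume (4). Fix a kernel, $\varepsilon>0$, elements $g_1,\dots,g_n\in\mathcal H$ and Borel functions $f_1,\dots,f_n$. Given an estimator, let $F_s(j,k)$ be its time-$s$ forecast of $f_j$ from $g_k$.*

*(a) Let $1\le V\le t$ and $0<\tau\le c\min\{1,\sqrt{ntV/m}\}$. There is a system (3) with $AA^\top=(1-\frac1{2t})I$ and $\Omega=\frac V{2t}I$ such that, with probability at least $1-2e^{-n^2/128}$, every $m$-sparse estimator satisfies*
$$\|F_t-A^t\|_F\ge\tau\sqrt n.$$
*When $V=1$, this system is stationary and $\iota\le K\tau$.*

*(b) Let $0<\tau\le c\min\{1,\sqrt{n/m}\}$. There is a reversible stationary system (3), with $A=A^\top$ and $\Omega=I-A^2$, such that with the same probability every $m$-sparse estimator satisfies $\|F_1-A\|_F\ge\tau\sqrt n$.*

Take $f_j(x)=x_j$ and $g_k=\phi(e_k)$, where $e_k$ is the $k$th coordinate vector. Theorem 3 then bounds from below the root-mean-square error of the propagated mean, whatever the kernel. The dictionary and weights may depend on the whole dataset, and even on $A$.

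Our main result combines these bounds. Define
$$\psi(m,t,d,\iota)=\sqrt{d/m}+\min\{1,\ \iota,\ \sqrt{dt/m}\}.$$

**Theorem 4.** *(i) Consider any kernel and any stationary system, and let $M\ge mB_\kappa^2\Xi^2/(d\varepsilon^2)$. With probability at least $1-\delta$, one of the estimators $\widehat{\mathcal U}_{\rm f}$, $\widehat{\mathcal U}_{\rm s}$ and $0$ satisfies*
$$\mathcal E_t\le K\,\psi(m,t,d,\iota).$$

*(ii) Assume (4) and $m\ge n$. Take $\kappa(x,y)=\exp(-|x-y|^2/2\ell^2)$ with $\ell=K(nt)^4$ and $\varepsilon=\ell^{-3}$. For each $\iota_0\ge0$, there is a stationary system with $d\le10n$ and $\iota\le\iota_0$ such that, with probability at least $1-2e^{-n^2/128}$, every $m$-sparse estimator satisfies*
$$\mathcal E_t\ge c\,\psi(m,t,n,\iota_0).$$

*(iii) In the setting of (ii), for each $V\in[1,t]$, there is a system, not necessarily stationary, with $d\le10n$, $\Gamma_t\le2$ and $V_t\le2V$ such that, with the same probability, every $m$-sparse estimator satisfies $\mathcal E_t\ge c\min\{1,\sqrt{ntV/m}\}$.*

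For the kernel in (ii) and fixed $\delta$, the sample size required in (i) is polynomial in $n$ and $t$. The two bounds therefore apply to the same datasets. Part (iii) shows that the factor $\sqrt{V_t}$ in Theorem 1 is sharp as well.

The restriction (4) marks a real change of regime. When $\dim\mathcal H=r<\infty$, Carathéodory's theorem reproduces the full-data estimator exactly with $2r^2$ pairs, as in Maalouf et al. [16]. Zhang [17] studies exact thresholds of this kind for linear regression.

## 4. Illustrative Examples

### 4.1. Dissipative Systems Sampled Along Trajectories

Theorem 1 needs no invariant density, so it covers systems that settle to equilibria, such as the power systems in [2]. Let $\nu_k$ be the law at time $k$ of a trajectory with any initial distribution. Draw each snapshot pair from an independent trajectory at a geometric time, so that
$$\mathbb P_X=(1-\lambda)\sum_{k\ge0}\lambda^k\nu_k,\qquad\lambda=\frac t{t+1}.$$
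Then $\mathbb P_{X^+}\le\lambda^{-1}\mathbb P_X$ and $\lambda^{-t}\le e$. Hence, for every system, $\mathcal E_t(\widehat{\mathcal U}_{\rm f})\le2e\,\eta\sqrt t$ whenever $\eta\sqrt{et}\le1/4$.

### 4.2. A Slow Damped Rotation

The stationary examples in Theorem 3(a) have the form
$$X^+=ae^{S/t}X+\xi,\qquad a^2=1-\tfrac1{2t},\qquad\Omega=(1-a^2)I,\qquad S^\top=-S.$$
Appendix C shows that $\iota\le2\|S\|$. If the rotation $\|S\|$ accumulated over the horizon is below $c\tau$, then $O(d/\tau^2)$ pairs give accuracy $\tau$ for all time. If it is allowed to reach $K\tau$, then order $dt/\tau^2$ pairs can be necessary within the range (4).

The symmetric part of the dynamics is cheap because
$$C-\tfrac12(T+T^*)=\tfrac12\mathbb E\big[(\phi(X^+)-\phi(X))^{\otimes2}\big].$$
This is an average of positive operators, which a subsample can preserve to relative accuracy. The antisymmetric part is an average of terms that nearly cancel.

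### 4.3. Finite-State Chains

For the Kronecker kernel on $d$ states, snapshot pairs are edges of a directed graph. If the weighted graph is Eulerian, $d\operatorname{polylog}(d)$ edges preserve all powers of its walk matrix to any fixed accuracy [9, 10]. By contrast, Theorem 4(ii) with $t=n$ and $\iota_0=1$ gives a Gaussian kernel for which a fixed accuracy requires order $d^2/\log(Md)$ pairs.

## 5. Conclusions

We determined the worst-case cost of pruning a CME as a function of the horizon. At accuracy $\tau$ and below the quadratic regime, the optimal dictionary size is of order $d/\tau^2$ for reversible systems and $dt/\tau^2$ for general stationary systems.

Our upper bounds concern the regularized target of [2], and we have not optimized their dependence on $M$. We do not claim that coherence pruning attains them. The matching examples use a wide Gaussian kernel and a state dimension that grows with $d$. Whether smaller dictionaries suffice for irreversible systems in a fixed low dimension remains open.

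## Appendix A. Proof of Theorem 1

Let $\zeta_i=(\phi(x_i),\phi(x_i^+))\in\mathcal H\oplus\mathcal H$, and put
$$\Sigma=\mathbb E[\zeta_1\otimes\zeta_1]=\begin{pmatrix}C&T^*\\T&C^+\end{pmatrix},\qquad\widetilde\Sigma=\frac1M\sum_i\zeta_i\otimes\zeta_i,\qquad\widehat\Sigma=\frac1M\sum_ip_i\,\zeta_i\otimes\zeta_i.$$
Denote the blocks of $\widehat\Sigma$ by $\widehat C,\widehat T,\widehat C^+$. Then $\widehat{\mathcal U}_{\rm f}=\widehat T\widehat C_\varepsilon^{-1}$.

**Lemma 1.** *If $\eta\le1/4$, then with probability at least $1-\delta$,*
$$-\eta\Sigma_\varepsilon\preceq\widehat\Sigma-\Sigma\preceq\eta\Sigma_\varepsilon.\tag{A.1}$$

*Proof.* Put $\eta_1=2B_\kappa\Xi/(\varepsilon\sqrt M)\le1/4$. Each $\zeta_i\otimes\zeta_i$ has Hilbert–Schmidt norm at most $2B_\kappa$, so $\mathbb E\|\widetilde\Sigma-\Sigma\|_{\rm HS}\le2B_\kappa/\sqrt M$. By McDiarmid's inequality, $\|\widetilde\Sigma-\Sigma\|\le\varepsilon\eta_1$ with probability at least $1-\delta/2$. On this event,
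$$(1-\eta_1)\Sigma_\varepsilon\preceq\widetilde\Sigma_\varepsilon\preceq(1+\eta_1)\Sigma_\varepsilon.$$

The variables $\langle\zeta_i,\Sigma_\varepsilon^{-1}\zeta_i\rangle$ lie in $[0,2B_\kappa/\varepsilon]$. Their mean is $\operatorname{tr}(\Sigma\Sigma_\varepsilon^{-1})\le2d$, because $\Sigma\preceq2(C\oplus C^+)$. By Hoeffding's inequality, their average is at most $2d+\eta_1$ with probability at least $1-\delta/2$. On both events,
$$\|Q\|_F^2=\operatorname{tr}(\widetilde\Sigma\widetilde\Sigma_\varepsilon^{-1})\le\frac{2d+\eta_1}{1-\eta_1}\le3d.$$
Hence $\theta\le\sqrt{6K_{\rm s}d/m}<1$ in Algorithm 1.

The vectors $M^{-1/2}\widetilde\Sigma_\varepsilon^{-1/2}\zeta_i$ have the same Gram matrix as the rows of $Q$. Fact 1 therefore gives $-\theta\widetilde\Sigma_\varepsilon\preceq\widehat\Sigma-\widetilde\Sigma\preceq\theta\widetilde\Sigma_\varepsilon$. Finally, $\eta_1+(1+\eta_1)\theta\le\eta$ when $K_0$ is large. ∎

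Assume (A.1), and write $\widehat\Sigma-\Sigma=\Sigma_\varepsilon^{1/2}\Delta\Sigma_\varepsilon^{1/2}$ with $\|\Delta\|\le\eta$. Define
$$\mathcal A=C_\varepsilon^{-1/2}\mathcal UC_\varepsilon^{1/2},\qquad\widehat{\mathcal A}=C_\varepsilon^{-1/2}\widehat{\mathcal U}_{\rm f}C_\varepsilon^{1/2},\qquad\mathcal B=C_\varepsilon^{-1/2}(-\mathcal U,\ \mathrm{Id})\,\Sigma_\varepsilon^{1/2}.$$
Multiplying out gives $\mathcal B\mathcal B^*=C_\varepsilon^{-1/2}RC_\varepsilon^{-1/2}$.

Let $\Pi f=(f,0)$. Since $T=\mathcal UC_\varepsilon$,
$$\widehat{\mathcal U}_{\rm f}-\mathcal U=(\widehat T-\mathcal U\widehat C_\varepsilon)\widehat C_\varepsilon^{-1}=(-\mathcal U,\ \mathrm{Id})(\widehat\Sigma-\Sigma)\,\Pi\,\widehat C_\varepsilon^{-1}.$$
Thus $\widehat{\mathcal A}-\mathcal A=\mathcal BE$, where
$$E=\Delta\,\big(\Sigma_\varepsilon^{1/2}\Pi C_\varepsilon^{-1/2}\big)\big(C_\varepsilon^{1/2}\widehat C_\varepsilon^{-1}C_\varepsilon^{1/2}\big).$$
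The middle factor is an isometry, and $\widehat C_\varepsilon\succeq(1-\eta)C_\varepsilon$. So $\|E\|\le\eta/(1-\eta)\le4\eta/3$.

For $s\le t$, telescoping gives
$$\widehat{\mathcal A}^s-\mathcal A^s=\sum_{k=0}^{s-1}(\mathcal A^k\mathcal B)(E\widehat{\mathcal A}^{s-1-k}).$$
View this sum as a row of operators times a column. The row has squared norm $\|\sum_k\mathcal A^k\mathcal B\mathcal B^*\mathcal A^{*k}\|\le V_t$. The column has norm at most $\sqrt t\,\|E\|(\Gamma_t+\mathcal E_t)$. Therefore
$$\mathcal E_t\le\tfrac43\eta\sqrt{tV_t}\,(\Gamma_t+\mathcal E_t).$$
The coefficient is at most $1/3$, and rearranging proves the first claim.

The second claim is an operator form of two ideas from reinforcement learning: contraction in the sampling norm [18] and the total-variance bound [19]. If $\mathbb P_{X^+}\le\rho^2\mathbb P_X$, then $C_\varepsilon^+\preceq\rho^2C_\varepsilon$. It follows that
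$$0\preceq\mathcal B\mathcal B^*\preceq\rho^2\,\mathrm{Id}-\mathcal A\mathcal A^*.$$
So $\|\mathcal A\|\le\rho$, and
$$\sum_{k<t}\mathcal A^k\mathcal B\mathcal B^*\mathcal A^{*k}\preceq\sum_{k<t}\rho^{2(t-1-k)}\mathcal A^k(\rho^2\,\mathrm{Id}-\mathcal A\mathcal A^*)\mathcal A^{*k}=\rho^{2t}\,\mathrm{Id}-\mathcal A^t\mathcal A^{*t}.\qquad∎$$

## Appendix B. Proof of Theorem 2

As in unit-circle approximation of undirected graphs [8], we control perturbations relative to both $\mathrm{Id}-\mathcal A$ and $\mathrm{Id}+\mathcal A$. That notion preserves degrees exactly, whereas our covariance operator is also perturbed. A contour estimate of the kind used for Ritt operators handles this. We work in the complexification of $\mathcal H$.

**Lemma 2.** *Let $\mathcal A$ be self-adjoint with $\|\mathcal A\|<1$. For $z\in\mathbb C$, put*
$$W_z=\tfrac{|z+1|}2(\mathrm{Id}-\mathcal A)+\tfrac{|z-1|}2(\mathrm{Id}+\mathcal A).$$
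*Suppose $\|\Delta_0\|\le\theta\le1/8$, and suppose $Z_z=W_z^{-1/2}(z\Delta_0-\Delta_1)W_z^{-1/2}$ has norm at most $\theta$ for every $z$. Then $\mathcal A'=(\mathcal A+\Delta_1)(\mathrm{Id}+\Delta_0)^{-1}$ satisfies $\|\mathcal A'^t-\mathcal A^t\|\le160\theta$ for all $t\ge1$.*

*Proof.* Let $r=1+1/t$, and let $\mathcal C$ be the square with vertices $\pm r,\pm ir$. For $z\in\mathcal C$, let $D(z)$ be its distance to $[-1,1]$. We first show that, for $\lambda\in[-1,1]$,
$$\tfrac{|z+1|}2(1-\lambda)+\tfrac{|z-1|}2(1+\lambda)\le4|z-\lambda|.\tag{B.1}$$

By symmetry, take $z=r-v+iv$ with $0\le v\le r$. The real and imaginary parts of $z-\lambda$ sum to at least $1/t$, so
$$D(z)\ge\max\{v,\ 1/(\sqrt2\,t)\}.$$
If $v\le1/t$, then $|z-1|\le|z-\lambda|$. Otherwise $|z-1|\le\sqrt2\,v\le\sqrt2\,|z-\lambda|$. The identity
$$z-\lambda=\tfrac{z+1}2(1-\lambda)+\tfrac{z-1}2(1+\lambda)$$
bounds the left side of (B.1) by $|z-\lambda|+2|z-1|$, which proves (B.1).

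Put $P_z=z\,\mathrm{Id}-\mathcal A$ and $P'_z=P_z+z\Delta_0-\Delta_1$. By (B.1) and the spectral theorem,
$$\|W_z^{1/2}P_z^{-1}W_z^{1/2}\|\le4,\qquad\|P_z^{-1}W_z^{1/2}\|^2\le4/D(z).$$
Hence $P_z'$ is invertible on $\mathcal C$, and
$$P_z'^{-1}-P_z^{-1}=-P_z^{-1}W_z^{1/2}Z_z\big(\mathrm{Id}+W_z^{1/2}P_z^{-1}W_z^{1/2}Z_z\big)^{-1}W_z^{1/2}P_z^{-1}$$
has norm at most $8\theta/D(z)$.

We have $(z\,\mathrm{Id}-\mathcal A')^{-1}=(\mathrm{Id}+\Delta_0)P_z'^{-1}$. The same invertibility holds when $(\Delta_0,\Delta_1)$ is scaled by any $s\in[0,1]$. The Riesz projection for $\mathcal C$ is continuous in $s$ and equals the identity at $s=0$. It therefore equals the identity at $s=1$, so $\mathcal C$ encloses the spectrum of $\mathcal A'$. Consequently,
$$\mathcal A'^t-\mathcal A^t=\Delta_0\mathcal A^t+\frac{\mathrm{Id}+\Delta_0}{2\pi i}\oint_{\mathcal C}z^t(P_z'^{-1}-P_z^{-1})\,dz.$$

On the side parametrized above, $|z|^2=r^2-2v(r-v)$. For $v\le r/2$, this gives $|z|^t/D(z)\le\sqrt2\,t\,e^{1-tv/4}$. For $v\ge r/2$, we have $|z|^t/D(z)\le2e/r$. Summing over the four sides,
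$$\frac1{2\pi}\oint_{\mathcal C}\frac{|z|^t}{D(z)}|dz|\le\frac{4\sqrt2}{2\pi}(4\sqrt2+1)e<17.$$
The error is at most $\theta+\frac98\cdot8\cdot17\,\theta=154\theta$. ∎

To prove the theorem, let $T_{\rm s}=(T+T^*)/2$ and $\mathcal U_{\rm s}=T_{\rm s}C_\varepsilon^{-1}$. We apply Lemma 2 twice, both times with
$$\mathcal A=C_\varepsilon^{-1/2}T_{\rm s}C_\varepsilon^{-1/2}=\mathcal J^*\mathcal K_{\rm s}\mathcal J,\qquad\|\mathcal A\|\le\|\mathcal J\|^2<1.$$

*Sparsification.* Put $\widehat C_{\rm s}=(\widehat C+\widehat C^+)/2$ and $\widehat T_{\rm s}=(\widehat T+\widehat T^*)/2$, so that $\widehat{\mathcal U}_{\rm s}=\widehat T_{\rm s}(\widehat C_{\rm s}+\varepsilon\,\mathrm{Id})^{-1}$. Set
$$\Delta_0=C_\varepsilon^{-1/2}(\widehat C_{\rm s}-C)C_\varepsilon^{-1/2},\qquad\Delta_1=C_\varepsilon^{-1/2}(\widehat T_{\rm s}-T_{\rm s})C_\varepsilon^{-1/2}.$$
Testing (A.1) on vectors $(f,\pm f)$ and using $C^+=C$ gives
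$$-\eta(\mathrm{Id}\pm\mathcal A)\preceq\Delta_0\pm\Delta_1\preceq\eta(\mathrm{Id}\pm\mathcal A).$$
Adding these shows $\|\Delta_0\|\le\eta$. Moreover,
$$z\Delta_0-\Delta_1=\tfrac{z+1}2(\Delta_0-\Delta_1)+\tfrac{z-1}2(\Delta_0+\Delta_1),$$
so Cauchy–Schwarz gives $\|Z_z\|\le\eta$. Lemma 2 yields $\|\widehat{\mathcal U}_{\rm s}^t-\mathcal U_{\rm s}^t\|_*\le160\eta$.

*Irreversibility.* Now set $\Delta_0=0$ and
$$\Delta_1=C_\varepsilon^{-1/2}(T-T_{\rm s})C_\varepsilon^{-1/2}=-\mathcal J^*\mathcal K_{\rm a}\mathcal J.$$
Since $\mathcal J$ is a contraction, $\mathcal Q(\mathcal Jf)\le\|f\|^2-\|\mathcal Af\|^2$. Since $|z+1|+|z-1|\ge2$,
$$W_z\succeq\mathrm{Id}-|\mathcal A|\succeq\tfrac12(\mathrm{Id}-\mathcal A^2).$$
The definition of $\iota$ gives $\|Z_z\|\le2\iota$, and so $\|\mathcal U^t-\mathcal U_{\rm s}^t\|_*\le320\iota$. Adding the two estimates completes the proof. ∎

## Appendix C. Proof of Theorem 3

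We hide a sign matrix in the dynamics. The retained pairs carry too little information about it, and the choice of pairs and weights offers too few possibilities to make up the difference. The proof combines a standard change of measure with the union bound used in sample compression. To handle real weights, we use Warren's theorem in the form given in [20, Corollary 2.1].

**Fact 2.** *If $N\ge k$, then $N$ polynomials of degree at most $b$ in $k$ real variables realize at most $(8ebN/k)^k$ sign patterns in $\{-1,0,1\}^N$.*

**Step 1: The systems.** Let $h=n/2$. For an absolute constant $K_1$, at least half of all matrices $Z\in\{\pm1\}^{h\times h}$ satisfy $\|Z\|\le K_1\sqrt h$ [21, Theorem 4.4.5]. Call this set $\mathcal Z$. For $Z\in\mathcal Z$, put $Y=4\tau Z/\sqrt h$. When $c$ is small, $\|Y\|\le4K_1\tau\le1/8$.

For (a), let $Y'$ be $Y$ with each singular value replaced by its arcsine, and define
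$$S=\begin{pmatrix}0&Y'\\-Y'^\top&0\end{pmatrix},\qquad A=ae^{S/t},\qquad a=\sqrt{1-\tfrac1{2t}},\qquad\Omega=\tfrac V{2t}I.$$
Then $\|S\|\le2\|Y\|$. The upper right block of $A^t$ is $a^tY$, and $a^{2t}\ge1/2$. Set $s=t$.

For (b), take $A=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, $\Omega=I-A^2$ and $s=1$. The pair $(X,X^+)$ has covariance $\begin{pmatrix}I&A\\A&I\end{pmatrix}$, so the system is stationary and reversible.

In both cases, the upper right block of $A^s$ has sign pattern $Z$, and its squared entries are at least $8\tau^2/h$. Therefore:

($*$) If $\|F_s-A^s\|_F<\tau\sqrt n$, the upper right block of $F_s$ agrees in sign with $Z$ in more than $3h^2/4$ places.

**Step 2: The information in one pair.** Let $P_Z$ be the law of $(X,X^+)$. We find a reference law $P_0$ and a number $\chi$ such that $\int(dP_Z/dP_0)^2dP_0\le e^\chi$ for all $Z\in\mathcal Z$.

In (a), let $P_0$ be the law with $S=0$. Put $\Theta=\Omega^{-1/2}(A-aI)$, so that $\|\Theta\|^2\le2\|S\|^2/(tV)\le1/8$. Conditioning on $X$ gives
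$$\int\Big(\frac{dP_Z}{dP_0}\Big)^2dP_0=\mathbb E\,e^{|\Theta X|^2}=\det(I-2\Theta^\top\Theta)^{-1/2}\le e^{2n\|\Theta\|^2}.$$
We may take $\chi=256K_1^2n\tau^2/(tV)$.

In (b), let $P_0=\mathcal N(0,I_{2n})$. The integral equals $\det(I-A^2)^{-1}\le e^{2n\|Y\|^2}$, so we may take $\chi=32K_1^2n\tau^2$.

In both cases, the assumption on $\tau$ gives
$$m\chi\le256K_1^2c^2n^2.\tag{C.1}$$

**Step 3: The freedom in the weights.** Fix a list of $m$ indices with orientations, and fix the values of those pairs. By (2) and Cramer's rule, each entry of $F_s$ is a ratio of polynomials of degree at most $sm$ in the $2m$ variables $(\alpha,\beta)$. Its sign is that of the product of its numerator and denominator.

By (4), $2m\le h^2$. Fact 2 shows that the upper right block has at most $(8esh^2)^{2m}\le(2etn^2)^{2m}$ sign patterns. By Hoeffding's inequality, a fixed pattern agrees with a uniform sign matrix in more than $3h^2/4$ places with probability at most $e^{-h^2/8}=e^{-n^2/32}$.

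Let $E_Z$ be the event that some admissible weights on this list achieve $\|F_s-A^s\|_F<\tau\sqrt n$. It depends on at most $m$ pairs, and it is measurable because rational weights suffice. By ($*$), for every value of the pairs,
$$\frac1{|\mathcal Z|}\sum_{Z\in\mathcal Z}\mathbf 1_{E_Z}\le2(2etn^2)^{2m}e^{-n^2/32}.\tag{C.2}$$

**Step 4: The freedom in the dictionary.** Apply Cauchy–Schwarz on the at most $m$ relevant pairs. Step 2 gives
$$P_Z^{\otimes M}(E_Z)\le e^{m\chi/2}\,P_0^{\otimes M}(E_Z)^{1/2}.$$
Average over $Z$, using Jensen's inequality and (C.2). Then sum over the $(2M)^m$ oriented lists. The average probability that some $m$-sparse estimator has error below $\tau\sqrt n$ is at most
$$\sqrt2\,(4eMtn^2)^m\exp\Big(\frac{m\chi}2-\frac{n^2}{64}\Big).$$
By (4) and (C.1), this is at most $2e^{-n^2/128}$ when $c$ is small. Some $Z\in\mathcal Z$ does no worse than the average, which proves both lower bounds.

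**Step 5: Irreversibility.** In (a) with $V=1$, we have $\Omega=(1-a^2)I$, so the system is stationary. By Mehler's formula, $\mathcal K$ preserves each space of Hermite polynomials of total degree $k$. On that space, it is $a^k$ times the orthogonal map $f\mapsto f\circ e^{S/t}$. The eigenvalues of this map are products of $k$ eigenvalues of $e^{S/t}$, so they have the form $e^{i\vartheta}$ with $|\vartheta|\le k\|S\|/t$.

Thus $\mathcal K_{\rm s}$ and $\mathcal K_{\rm a}$ are simultaneously diagonal, with eigenvalues $a^k\cos\vartheta$ and $ia^k\sin\vartheta$. Constants contribute nothing, and
$$\iota\le\sup_{k\ge1}\frac{a^kk\|S\|/t}{1-a^{2k}}=\sup_{k\ge1}\frac{k\|S\|/t}{2\sinh(k\log(1/a))}\le\frac{\|S\|}{2t\log(1/a)}\le2\|S\|\le16K_1\tau.\qquad∎$$

## Appendix D. Proof of Theorem 4

**Part (i).** The assumption on $M$ gives $\eta\le2K_0\sqrt{d/m}$. The zero estimator has error at most $\Gamma_t=1$, which suffices unless $\psi$ is below a small absolute constant. In that case, use Theorem 1 if $\sqrt{dt/m}\le\iota$, and Theorem 2 otherwise.

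For the other parts, we show that a wide Gaussian kernel behaves like affine regression. The RKHS of width $\ell$ has the orthonormal basis [22, Section 4.4]
$$b_{\mathbf k}(x)=e^{-|x|^2/2\ell^2}\frac{x^{\mathbf k}}{\ell^{|\mathbf k|}\sqrt{\mathbf k!}},$$
indexed by multi-indices $\mathbf k$. Write $b_1,\dots,b_n$ for its elements of degree one.

**Lemma 3.** *Consider (3) with $\|A\|\le1$ and $I\preceq AA^\top+\Omega\preceq2I$. Let $0<\tau\le1$, $\ell\ge K_2n^2t^4/\tau^2$ and $\varepsilon=\ell^{-3}$, where $K_2$ is a large absolute constant. Then $d\le10n$, $\Gamma_t\le2$ and $V_t\le2\max\{1,t\|\Omega\|\}$. Moreover, every bounded operator $\widehat{\mathcal U}$ satisfies, for $s\le t$,*
$$\big\|[\langle b_j,\widehat{\mathcal U}^sb_k\rangle]_{j,k}-A^s\big\|\le2\mathcal E_t(\widehat{\mathcal U})+\tau/2.\tag{D.1}$$

*Proof.* Split $\mathcal H$ into the parts of degree zero, degree one, and degree at least two. Let $\Lambda$ multiply these parts by $1$, $\ell$ and $\ell^{3/2}$, respectively. Put $\omega=n/\sqrt\ell$, so that $t^2\omega\le\tau/\sqrt{K_2}$.

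The inequalities $1-e^{-u/2}\le u/2$ and $e^{-u}(e^u-1-u)\le u^2/2$ give
$$\|\Lambda\phi(x)-(1,x,0)\|^2\le\frac{(1+|x|^2)|x|^4}{4\ell^4}+\frac{|x|^4}{2\ell}.$$
At both $X$ and $X^+$, the right side has expectation $O(\omega^2)$, and $(1,x,0)$ has second-moment operator of norm at most $2$. Also, $\varepsilon\Lambda^2=\ell^{-3}\oplus\ell^{-1}I\oplus\mathrm{Id}$. By Cauchy–Schwarz, up to errors $O(\omega)$ in operator norm,
$$\Lambda C_\varepsilon\Lambda\approx\mathrm{Id},\qquad\Lambda T\Lambda\approx1\oplus A\oplus0,\qquad\Lambda C_\varepsilon^+\Lambda\approx1\oplus(AA^\top+\Omega)\oplus\mathrm{Id}.$$

The first and third operators are therefore at least $\frac12\mathrm{Id}$, so
$$d\le2\,\mathbb E\|\Lambda\phi(X)\|^2+2\,\mathbb E\|\Lambda\phi(X^+)\|^2\le2(n+2)+2(2n+2)\le10n.$$
Since $\Lambda\mathcal U\Lambda^{-1}=(\Lambda T\Lambda)(\Lambda C_\varepsilon\Lambda)^{-1}$, we also obtain, for $1\le s\le t$,
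$$\Lambda\mathcal U^s\Lambda^{-1}=(1\oplus A^s\oplus0)+O(t\omega),\qquad\Lambda R\Lambda=(0\oplus\Omega\oplus\mathrm{Id})+O(\omega).\tag{D.2}$$

The operator $\Lambda C_\varepsilon^{1/2}$ and its inverse have norm $1+O(\omega)$. Hence $\|W\|_*$ and $\|\Lambda W\Lambda^{-1}\|$ agree within a factor $1+O(\omega)$, as do $\|C_\varepsilon^{-1/2}WC_\varepsilon^{-1/2}\|$ and $\|\Lambda W\Lambda\|$. This gives $\Gamma_t\le2$. The bound on $V_t$ follows from
$$\Lambda\sum_{k<t}\mathcal U^kR\,\mathcal U^{*k}\Lambda=\Big(0\oplus\sum_{k<t}A^k\Omega(A^\top)^k\oplus\mathrm{Id}\Big)+O(t^2\omega).$$
Finally, conjugation by $\Lambda$ leaves the degree-one block of any operator unchanged. Taking that block of $\widehat{\mathcal U}^s-\mathcal U^s$ and using (D.2) proves (D.1). ∎

**Parts (ii) and (iii).** Apply Theorem 3 with $f_j=g_j=b_j$, making the following choices for a small absolute constant $c'$.

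- For (ii), put $\tau_0=\min\{1,\iota_0,\sqrt{nt/m}\}$. If $\tau_0\ge\sqrt{n/m}$, use part (a) with $V=1$ and $\tau=c'\tau_0$. Otherwise use part (b) with $\tau=c'\sqrt{n/m}$. In both cases, $\iota\le\iota_0$ and $\tau\ge c'\psi(m,t,n,\iota_0)/2$.
- For (iii), use part (a) with $\tau=c'\min\{1,\sqrt{ntV/m}\}$.

Since $n\le m\le n^2$, every choice is admissible and satisfies $\tau\ge c'/\sqrt n$. So $\ell=K(nt)^4$ meets the condition of Lemma 3 when $K$ is large, and the lemma gives the stated bounds on $d$, $\Gamma_t$ and $V_t$.

On the event of Theorem 3, every $m$-sparse estimator satisfies, with $s=t$ or $s=1$,
$$\tau\le n^{-1/2}\|F_s-A^s\|_F\le\|F_s-A^s\|\le2\mathcal E_t+\tau/2.$$
Hence $\mathcal E_t\ge\tau/4$, which proves both parts. ∎
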